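# Change Points via Incomplete Energy Statistics: False Locations, Laplace Limits and a Critical Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy statistics can reveal any change in the distribution of a time series, but they are expensive to compute. The e-cp3o procedure of James and Matteson therefore uses an incomplete version. It retains all pairs within a window of width $\delta$ around the proposed split, and only consecutive or mirrored pairs elsewhere. This version has been treated as asymptotically equivalent to the complete statistic. We ask where its maximizer lies in a series of length $T$ with one change.

For $\delta=o(\sqrt T)$ there is a sharp dichotomy. The maximizer is consistent if the two mean within-sample distances differ by less than twice the energy distance. If they differ by more, it converges to the midpoint of the more dispersed segment. With the default exponent, this happens for *every* change in the scale of a Gaussian distribution. In the consistent case with a fixed window, the error has exact order $\sqrt{T/\log T}$ and a Laplace limit. As the window grows, the error drops abruptly from $T^{1/2+o(1)}$ to $T^{1/4+o(1)}$ at an explicit multiple of $(T\log T)^{1/4}$. It becomes bounded only when $\delta$ is of order $\sqrt T$. A different choice of pairs gives bounded error for every change, using $2T$ distances in total.

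## 1 Introduction

Change point analysis divides a time series into segments of identically distributed observations. Without a parametric model, a proposed division can be judged by comparing the distances between segments with those within them. The energy statistic of Székely and Rizzo (2005) was used in this way by Matteson and James (2014). Since it involves every pair of observations, it is tempting to retain only some of the pairs.

We consider the following problem. Let $Z_1,\dots,Z_T\in\mathbb R^d$ be independent, with distribution $F_0$ up to time $\tau=\lfloor\gamma T\rfloor$ and distribution $F_1\ne F_0$ afterwards. For each split, James and Matteson (2015) compute an energy statistic from three kinds of pairs: those near the split, those adjacent in time, and those that are mirror images about the split. The maximizer $\hat\tau$ of their weighted statistic is the e-cp3o segmentation with one change point. Our question is how far $\hat\tau$ is from $\tau$.

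Related work falls mostly into two groups. The first studies locations estimated from complete statistics. For a fixed change, the classical conclusion is a bounded error, distributed in the limit as the maximizer of a two-sided random walk (Hinkley, 1970; Dümbgen, 1991). Results for kernel and energy criteria include those of Garreau and Arlot (2018) and Boniece et al. (2023).

The second group studies incomplete U-statistics when the samples are given (Blom, 1976; Janson, 1984). There the price of discarding pairs is a larger variance, and hence a loss of power (Domingo-Enrich et al., 2023). Randomly chosen pairs have also been suggested as a computational shortcut in change point analysis (Chakraborty et al., 2021).

The closest work is that of James and Matteson (2015, Section 3.3) and Zhang et al. (2017, Section V). Both show that the limit of the complete statistic is maximized at $\gamma$. They then pass to the incomplete statistic on the grounds that the two have the same almost sure limit. That is valid at the true split. At other splits one segment is inhomogeneous, and the limit depends on which pairs are retained. We know of no previous analysis of this effect, and of no rate or limit distribution for $\hat\tau$.

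In the following sections we show that mirrored pairs have two consequences. They create a second peak in the mean of the statistic, which can be higher than the true one. They are also all replaced whenever the split moves by one step, so that the statistic fluctuates locally like white noise. For a shift in location, for example, we obtain the following behavior, with an explicit constant $c_*$.

| Window | Order of $\hat\tau-\tau$ | Limit distribution |
|---|---|---|
| $\delta\le c(T\log T)^{1/4}$ with $c<c_*$ | $\sqrt{T/\log T}$ | asymmetric Laplace |
| $c(T\log T)^{1/4}\le\delta=o(\sqrt T)$ with $c>c_*$ | $\sqrt T\big/\big(\delta\sqrt{\log(T/\delta^2)}\big)$ | asymmetric Laplace |
| $\delta\sim\lambda\sqrt T$ with $\lambda>0$ | $1$ | maximizer of a random walk plus white noise |

Section 2 defines the statistic and determines when it is consistent. Section 3 derives the limit distributions. Section 4 gives a choice of pairs that avoids both difficulties, and Section 5 concludes.

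## 2 The Incomplete Energy Statistic

Fix $\alpha\in(0,2)$ and let $h(x,y)=|x-y|^\alpha$. For $\delta<t<T-\delta$ put $m_t=t\wedge(T-t)$ and $w_t=t(T-t)/T^2$. The pairs used by James and Matteson (2015, Section 3.2) at the split $t$ are

$$
\begin{aligned}
B_t&=\{(i,j):t-\delta<i\le t<j\le t+\delta\}\ \cup\ \{(t+1-i,t+i):\delta<i\le m_t\},\\
W_t^-&=\{(i,j):t-\delta<i<j\le t\}\ \cup\ \{(i,i+1):1\le i\le t-\delta\},\\
W_t^+&=\{(i,j):t<i<j\le t+\delta\}\ \cup\ \{(i,i+1):t+\delta\le i<T\}.
\end{aligned}
$$

The first set in each line consists of *window pairs*. The remaining pairs are *mirrored* or *consecutive*. Writing $\bar h(A)$ for the average of $h(Z_i,Z_j)$ over $(i,j)\in A$, the goodness of fit measure is

$$\widetilde R(t)=w_t\{2\bar h(B_t)-\bar h(W_t^-)-\bar h(W_t^+)\}.$$

Let $\hat\tau$ be any maximizer of $\widetilde R$, and let $\mu_t=E\widetilde R(t)$.

**Assumption 1.** The distributions $F_0\ne F_1$ and the fraction $\gamma\in(0,1)$ are fixed, and both distributions have finite moments of all orders. The window satisfies $\delta\ge2$ and $\eta:=\delta/\sqrt T\to\lambda\in[0,\infty)$.

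Assumption 1 is in force throughout. It covers the range $\delta\le\sqrt T$ of the original proposal, as well as the choice $\delta\approx1.5\sqrt T$ in the simulations of Zhang et al. (2017).

Let $h_{jk}$ be the mean of $h$ at independent draws from $F_j$ and $F_k$, and define

$$\mathcal E=2h_{01}-h_{00}-h_{11},\qquad D=h_{11}-h_{00},\qquad m=\gamma\wedge(1-\gamma).$$

The energy distance $\mathcal E$ is positive (Székely and Rizzo, 2005), while $D$ measures the change in dispersion. Reversing time preserves the statistic and replaces $(\gamma,D)$ by $(1-\gamma,-D)$, so we usually calculate only for $t\ge\tau$. The positive constants $c,C,C_p$ do not depend on $T$ or on the split, and $T$ is taken to be large.

**Lemma 1.** *Let $p\ge2$. Suppose $U$ is a sum of terms, each depending on at most two observations and having $L^p$ norm at most $K$. If $Z_i$ appears in $n_i$ terms, then*

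$$\|U-EU\|_p\le C_pK\Big(\sum_i n_i^2\Big)^{1/2}.$$

*Proof.* Reveal the observations in order. By independence, only terms containing $Z_i$ contribute to the $i$th martingale difference, whose norm is therefore at most $2Kn_i$. Apply the inequalities of Burkholder and Minkowski. ∎

**Lemma 2.** *We have*

$$\max_t|\widetilde R(t)-\mu_t|=O_P\big(T^{-19/20}\sqrt{T+\delta^3}\big)=o_P(1).\tag{1}$$

*Uniformly for $t\ge\tau+\delta$ we have $\mu_t=M(t/T)+o(1)$, where*

$$M(x)=x(1-x)\left\{(\mathcal E-D)\frac{\big(\gamma-(2x-1)_+\big)_+}{\lambda^2+x-(2x-1)_+}+D\,\frac{\gamma}{\lambda^2/2+x}\right\}.\tag{2}$$

*Uniformly for $\tau<t\le\tau+\delta$, with $u=(t-\tau)/\delta$,*

$$\mu_\tau-\mu_t=\lambda^2\gamma(1-\gamma)\,u\left\{\frac{\mathcal E-D}{\lambda^2+m}+\frac{D+\mathcal E(1-u)}{\lambda^2+2\gamma}\right\}+o(u).\tag{3}$$

*Proof.* Each of the three sets has at least $m_t-1$ elements and $w_t\le m_t/T$, so every distance has coefficient $O(1/T)$. There are $2\delta$ observations that appear $O(\delta)$ times, and all others appear at most three times. Lemma 1 with $p=20$ and a union bound give (1).

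Let $s=t-\tau\ge0$. The numbers of pairs in $B_t$ and $W_t^-$ with both members drawn from $F_1$ are, respectively,

$$n_B=\delta(s\wedge\delta)+\big((s\wedge m_t)-\delta\big)_+,\qquad n_{11}=\binom{s\wedge\delta}{2}+(s-\delta)_+.$$

The number $n_{01}$ of pairs in $W_t^-$ with one member from each distribution is $s(\delta-s)$ if $s<\delta$, and one otherwise. Since $2(h_{01}-h_{11})=\mathcal E-D$ and $2(h_{01}-h_{00})=\mathcal E+D$, we obtain $\mu_\tau=w_\tau\mathcal E$ and

$$\mu_\tau-\mu_t=(w_\tau-w_t)\mathcal E+\frac{w_t}{\#B_t}(\mathcal E-D)n_B+\frac{w_t}{\#W_t^-}\Big(Dn_{11}+\frac{\mathcal E+D}{2}n_{01}\Big).\tag{4}$$

Substituting $\#B_t=\delta^2+m_t-\delta$ and $\#W_t^-=\binom\delta2+t-\delta$ gives (2) and (3). The convergence is uniform near $x=1$ because both $\mu_t$ and $M(t/T)$ are $O(w_t)$. ∎

### 2.1 Consistency

For $x\ge\gamma$ the complete statistic has the decreasing limit $\gamma^2(1-x)\mathcal E/x$. The function $M$ can have a second peak.

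**Theorem 3.** *If $\delta=o(\sqrt T)$, then in probability*

$$
\frac{\hat\tau}{T}\longrightarrow
\begin{cases}
\gamma&\text{if }|D|<2\mathcal E,\\
(1+\gamma)/2&\text{if }D>2\mathcal E,\\
\gamma/2&\text{if }D<-2\mathcal E.
\end{cases}
$$

*Proof.* By Lemma 2, $\widetilde R(t)-M(t/T)\to0$ in probability, uniformly for $t>\tau$. With $x_+=(1+\gamma)/2$ and $\lambda=0$, Equation (2) becomes

$$
M(x)=\begin{cases}
\mathcal E\gamma(1-x)+(D-\mathcal E)(2x-1)_+(x-\gamma),&\gamma\le x\le x_+,\\
D\gamma(1-x),&x_+\le x\le1.
\end{cases}
$$

If $D\le\mathcal E$, then $M(x)\le\mathcal E\gamma(1-x)<M(\gamma)$ for $x>\gamma$. If $D>\mathcal E$, then $M$ is convex and nonconstant on $[\gamma,x_+]$ and strictly decreasing afterwards. In either case its maximum on $[\gamma,1]$ can be attained only at $\gamma$ or $x_+$.

By time reversal, the only candidates on $[0,1]$ are $\gamma/2$, $\gamma$ and $x_+$. The limiting values there are $\gamma(1-\gamma)$ times $-D/2$, $\mathcal E$ and $D/2$. In each case of the theorem the continuous limit thus has the stated unique maximizer. ∎

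For bounded $\delta$, Theorem 3 requires only moments of order $\alpha$. Indeed, (1) applies to $h\wedge K$, and this truncation changes the statistic uniformly by at most $CT^{-1}\sum_i(2|Z_i|)^\alpha\mathbf 1\{(2|Z_i|)^\alpha>K\}$. The mean of this bound tends to zero as $K\to\infty$.

The false peak has a simple explanation. At the midpoint of the second segment, the mirrored pairs lie entirely within that segment. The within-sample average on the left still includes the first segment, and is smaller when $D>0$. Changes in dispersion cause related difficulties for graph-based statistics (Chen and Friedman, 2017; Chu and Chen, 2019).

For an example, take $\alpha=1$, $F_0=N(0,\Sigma)$ and $F_1=N(0,r^2\Sigma)$, where $\Sigma\ne0$ and $r>1$. Then $h_{00}:h_{11}:h_{01}=\sqrt2:\sqrt2\,r:\sqrt{1+r^2}$, so

$$\frac D{\mathcal E}=q+\sqrt{1+q^2}>1+\sqrt2,\qquad q=\frac{r+1}{r-1}.\tag{5}$$

The estimate is therefore inconsistent for every $r>1$, every $\gamma$ and every dimension.

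## 3 Change Point Locations

We now examine the statistic near $\tau$. Let $X\sim F_0$ and $Y\sim F_1$ be independent, and define

$$h_0(z)=Eh(z,X),\qquad h_1(z)=Eh(z,Y),\qquad g(x,y)=h(x,y)-h_1(x)-h_0(y)+h_{01}.$$

Then $Eg(x,Y)=Eg(X,y)=0$ for all $x$ and $y$.

**Assumption 2.** $\sigma^2:=Eg(X,Y)^2>0$.

Assumption 2 is in force throughout this section. It holds whenever the two supports share two points $x\ne y$, because $g$ is continuous and $g(x,y)+g(y,x)-g(x,x)-g(y,y)=2h(x,y)>0$.

### 3.1 Mirrored Pairs and White Noise

Let $L=\lceil T^{3/5}\rceil$, $J=\{j:\tau+2L<j\le\tau+m_\tau-2L\}$ and $n=\#J$. For $|s|\le L$ and $t=\tau+s$, each $j\in J$ belongs to the mirrored pair $(2t+1-j,j)$, whose first index is at most $\tau$. Define

$$\xi_s=\frac1{\sigma\sqrt n}\sum_{j\in J}g(Z_{2t+1-j},Z_j),\qquad \nu_T=\frac{2w_\tau\sigma\sqrt n}{\#B_\tau}.$$

Let $\Omega_s$ be the contribution of the window pairs to $\widetilde R(\tau+s)$, with the three coefficients $2w_t/\#B_t$ and $w_t/\#W_t^\pm$ frozen at $t=\tau$. Put $Q_s=\Omega_s-\Omega_0-E(\Omega_s-\Omega_0)$.

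**Lemma 4.** *For $|s|\le L$ and $p\ge2$,*

$$\widetilde R(\tau+s)-\widetilde R(\tau)=\mu_{\tau+s}-\mu_\tau+\nu_T(\xi_s-\xi_0)+Q_s+r_s,$$

*where $\|Q_s\|_p\le C_p\,\delta\sqrt{|s|\wedge\delta}/T$ and $\|r_s\|_p\le C_pT^{-5/8}$.*

*Proof.* We apply Lemma 1 repeatedly. The three centered sums of distances have norm $O(T^{3/4})$. Their coefficients are $O(1/T)$ and vary by $O(L/T^2)$. Freezing the coefficients therefore changes $\widetilde R(t)-\mu_t$ by $O(T^{-13/20})$ in $L^p$.

The sets of consecutive pairs at $t$ and $\tau$ differ in $O(L)$ elements. At either split there are $O(L)$ mirrored pairs whose second index is outside $J$. For the other mirrored pairs write $h(x,y)=g(x,y)+h_1(x)+h_0(y)-h_{01}$. The $g$ terms give $\nu_T(\xi_s-\xi_0)$, the $h_0$ terms cancel, and all but $O(L)$ of the $h_1$ terms cancel. Each observation appears a bounded number of times among these $O(L)$ leftover terms. Their centered contribution thus has norm $O(\sqrt L/T)=O(T^{-7/10})$. This proves the bound for $r_s$.

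If $|s|\le\delta$, at most $3|s|$ observations enter the window, leave it or change sides. Each appears in $O(\delta)$ terms of $\Omega_s-\Omega_0$, while the other $O(\delta)$ window observations appear in $O(|s|)$ terms. Hence $\sum n_i^2\le C|s|\delta^2$. If $|s|>\delta$, then $\sum n_i^2\le C\delta^3$. ∎

Let $G_s$, $s\in\mathbb Z$, be independent standard normal variables. For random vectors in $\mathbb R^N$, $N\ge3$, let $d_K$ be the supremum distance between their joint distribution functions. We use three published bounds, each with an absolute constant $C$.

**(a)** Let $V_1,\dots,V_n$ be independent centered vectors, $n\ge4$. Suppose that $n^{-1}\sum_jEV_{js}^2\ge1/2$ for all $s$, and $E\max_s|V_{js}|^4\le K$ for all $j$, where $K\ge1$. Then the distance $d_K$ from $n^{-1/2}\sum_jV_j$ to the centered normal vector with the same covariance is at most
$$C\big\{(K^2\log^7(Nn)/n)^{1/6}+(K^2\log^3(Nn)/\sqrt n)^{1/3}\big\}.$$
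This is a case of Chernozhukov et al. (2017, Proposition 2.1).

**(b)** If the covariance of a centered normal vector is entrywise within $\epsilon$ of the identity, its distance $d_K$ to a standard normal vector is at most $C\sqrt\epsilon\log N$ (Chernozhukov et al., 2022, Proposition 2.1).

**(c)** Adding $\epsilon>0$ to every argument of the standard normal distribution function on $\mathbb R^N$ increases it by at most $C\epsilon\sqrt{\log N}$. This is Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1).

**Lemma 5.** $d_K\big((\xi_s)_{|s|\le L},(G_s)_{|s|\le L}\big)\to0$.

*Proof.* Condition on $Z_1,\dots,Z_\tau$. The vectors $V_j$, $j\in J$, with entries $V_{js}=g(Z_{2\tau+2s+1-j},Z_j)/\sigma$ are then independent and centered. With $k(x,x')=E\{g(x,Y)g(x',Y)\}/\sigma^2$, the conditional covariance of $\xi_s$ and $\xi_{s'}$ is

$$\frac1n\sum_{j\in J}k(Z_{2\tau+2s+1-j},Z_{2\tau+2s'+1-j}).$$

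Its expectation is $\mathbf 1\{s=s'\}$, and each observation appears in at most two terms. Lemma 1 and a union bound show that, with probability tending to one, all these covariances are within $T^{-1/3}$ of their expectations.

Also with probability tending to one, $\max_{i\le\tau}|Z_i|^\alpha\le T^{1/20}$. Since $|g(x,y)|\le C(1+|x|^\alpha+|y|^\alpha)$, bound (a) then applies conditionally with $K=CT^{1/5}$. Bounds (a) and (b) both tend to zero, and averaging over the conditioning completes the proof. ∎

### 3.2 Windows Smaller than $\sqrt T$

Put $\gamma_-=\gamma$ and $\gamma_+=1-\gamma$, and define

$$
\begin{aligned}
\kappa_\pm&=(1-2\gamma_\pm)\mathcal E+(1-m)(\mathcal E\mp D)\pm\gamma_\pm D,\\
H_\pm&=(1-m)(\mathcal E\mp D)\pm\gamma_\pm D/2,\qquad H=H_+\wedge H_-,\\
\theta_\pm&=H_\pm+\gamma_\pm\mathcal E/2,\qquad \nu=2\gamma(1-\gamma)\sigma/\sqrt m.
\end{aligned}
$$

The $\kappa_\pm$ are the rates at which the limiting statistic falls on the two sides of $\gamma$. The window adds a narrow peak, whose heights and initial slopes are proportional to $H_\pm$ and $\theta_\pm$. Below, the sign in a subscript is that of the accompanying $s$ or $x$.

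**Assumption 3.** We have $\lambda=0$ and $|D|<2\mathcal E$. In addition, either $\delta=O(T^{1/4})$ or $H>0$.

The first part is the consistent case of Theorem 3, and implies $\kappa_\pm\ge m\mathcal E>0$. The second part is then automatic if the window is fixed, if $\gamma=1/2$, or if $|D|\le\mathcal E$. In particular it holds for every shift in location, where $D=0$.

For $s\in\mathbb Z$ and $u=(|s|/\delta)\wedge1$, define

$$b_s=\frac{\kappa_\pm|s|+\delta^2\{H_\pm u+\gamma_\pm\mathcal Eu(1-u)/2\}}{\nu\sqrt T},\qquad s^*=\operatorname*{argmax}_{s\in\mathbb Z}\,(G_s-b_s).$$

**Theorem 6.** *Under Assumptions 1–3, the total variation distance between the laws of $\hat\tau-\tau$ and $s^*$ tends to zero.*

*Proof.* Let $N_s=|s|+\delta(|s|\wedge\delta)$ and $e_s=1+N_s/\sqrt T$. Assumption 3 gives

$$b_s\ge c_0e_s-C\tag{6}$$

for some $c_0>0$.

Suppose $e_s\le x$. If $|s|\le\delta$, then $|s|\le x/\eta$. Otherwise $\eta^2\sqrt T\le x$, and so $|s|\le x\sqrt T\le x^2/\eta^2$. Consequently

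$$\#\{s:e_s\le x\}\le3x^2\eta^{-2}\quad(x\ge1),\qquad \sum_se_s^{-3}\le C\eta^{-2}.\tag{7}$$

*The mean.* Let $0<s\le mT/4$. In (4) we have

$$n_B=\delta^2u+s+O(\delta),\qquad n_{11}=\delta^2u^2/2+s+O(\delta),\qquad n_{01}=\delta^2u(1-u)+O(1).$$

Also $T(w_\tau-w_t)=(2\gamma-1)s+O(s^2/T)$. The factors $Tw_t/\#B_t$ and $Tw_t/\#W_t^-$ equal $1-m$ and $1-\gamma$, up to $O(\eta^2+s/T)$. Together with time reversal this gives

$$T(\mu_\tau-\mu_{\tau+s})=\nu\sqrt T\,b_s+O\big(\delta+(\eta^2+|s|/T)N_s\big),\qquad |s|\le mT/4.\tag{8}$$

For small fixed $\epsilon>0$ and $L<|s|\le\epsilon T$, the right side is at least $c(L+\delta^2)$. Since $L+\delta^2\ge L^{1/4}\delta^{3/2}$, the error in (1) is $o_P((L+\delta^2)/T)$. Theorem 3 excludes $|s|>\epsilon T$. Hence $P(|\hat\tau-\tau|\le L)\to1$.

*The remainder.* For $|s|\le L$ define $\Delta_s$ by

$$\nu_T^{-1}\{\widetilde R(\tau+s)-\widetilde R(\tau)\}+\xi_0=\xi_s-b_s+\Delta_s.\tag{9}$$

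We have $\nu_T=\nu T^{-1/2}\{1+O(\eta^2+T^{-2/5})\}$ and $T^{-1/2}\le\eta$. By (8) and Lemma 4, $\Delta_s$ is the sum of a deterministic term $O(\eta^{4/5}e_s)$ and a random term with $L^p$ norm at most

$$C_p\big(\eta\sqrt{|s|\wedge\delta}+T^{-1/8}\big)\le C_p\eta^{1/4}e_s^{1/2}.$$

Markov's inequality with $p=24$ and (7) give

$$P\big(|\Delta_s|>\eta^{1/8}e_s\text{ for some }|s|\le L\big)\le C\eta^3\sum_se_s^{-12}\le C\eta\to0.\tag{10}$$

*The competing splits.* Let $\Lambda=\log(1/\eta)$ and $I=\{s:e_s\le\Lambda\}$. Then $I\subset[-L,L]$ and $\#I\le\eta^{-3}$. By (7),

$$\sum_{s\notin I}P(G_s>c_0e_s/2)\le Ce^{2\Lambda}\sup_{x>\Lambda}x^3e^{-c_0^2x^2/8}\to0.$$

Lemma 5 implies that, with probability tending to one, $\xi_s\le c_0e_s/2$ for all $s\in[-L,L]\setminus I$. By (6) and (10), expression (9) then tends to $-\infty$ uniformly outside $I$. At $s=0$ it equals $\xi_0=O_P(1)$. Thus $\hat\tau-\tau\in I$ with probability tending to one, and likewise $s^*\in I$.

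*The comparison.* Let $A$ be a nonempty proper subset of $I$. Let $U$ and $V$ be the maxima of (9) over $A$ and $I\setminus A$, and let $U^0,V^0$ be the corresponding maxima of $G_s-b_s$. By Lemma 5, (10) and bound (c), the joint distribution functions of $(U,V)$ and $(U^0,V^0)$ differ by at most $o(1)+C\eta^{1/8}\Lambda^{3/2}=o(1)$, uniformly in $A$.

Divide the line into $K$ intervals of equal probability under $U^0$. By independence, $U^0$ and $V^0$ fall in the same interval with probability $1/K$. The event that $U$ falls in a higher interval than $V$ is a disjoint union of at most $K$ rectangles. Therefore

$$P(\hat\tau-\tau\in A)\ge P(U>V)-o(1)\ge P(s^*\in A)-1/K-o(1),$$

uniformly in $A$ for fixed $K$. Apply this also to $I\setminus A$, and let $K\to\infty$. ∎

It remains to locate the maximum of independent normal variables with a trend. The next lemma is a standard type of extreme value calculation; see Leadbetter et al. (1983, Chapter 6). Write $\bar\Phi$ for the standard normal tail.

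**Lemma 7.** *Let $\epsilon=\epsilon_T\to0$ be positive and let $v$ solve $\bar\Phi(v)=\epsilon v$, so that $v\sim\sqrt{2\log(1/\epsilon)}$. Given $a_s=a_{s,T}\in(-\infty,\infty]$, put $f_T(x)=v\,a_{\lfloor x/(\epsilon v)\rfloor}$. Suppose that $f_T(x)\ge c|x|-C$, that $f_T(x)\to f(x)$ for $x\ne0$, and that $\int e^{-f}>0$. Then $\max_s(G_s-a_s)=v+o_P(1)$. Moreover, $\epsilon v$ times the maximizer converges in distribution to the law with density proportional to $e^{-f}$.*

*Proof.* The ratio $\bar\Phi(v+z/v)/\bar\Phi(v)$ tends to $e^{-z}$ locally uniformly, and is at most $e^{-z}$ for $z\ge0$. For a half-line $A$ and $y\in\mathbb R$, dominated convergence gives

$$\sum_{s:\,\epsilon vs\in A}\bar\Phi(v+a_s+y/v)\to e^{-y}\int_Ae^{-f}.$$

The largest summand tends to zero. Hence the probability that the maximum over these indices is at most $v+y/v$ tends to $\exp(-e^{-y}\int_Ae^{-f})$.

The maxima for $A$ and its complement are independent. Comparing their Gumbel limits, the first is larger with limiting probability $\int_Ae^{-f}/\int e^{-f}$. This includes the case of a vanishing integral, for which the normalized maximum tends to $-\infty$. ∎

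**Theorem 8.** *Suppose Assumptions 1–3 hold and*

$$\frac{H\delta^2}{\nu\sqrt{T\log T}}\to\rho\in[0,\infty].$$

*(i) Let $\rho<1-1/\sqrt2$, and suppose that $(H_\pm-H)\delta^2\sqrt{\log T}/(\nu\sqrt T)\to\omega_\pm\in[0,\infty]$. Then*

$$\sqrt{\frac{\log T}{T}}\;(\hat\tau-\tau)$$

*converges in distribution to the law with density proportional to $\exp(-\kappa_\pm|x|/\nu-\omega_\pm)$.*

*(ii) Let $\rho>1-1/\sqrt2$. Then*

$$\delta\sqrt{\frac{\log(T/\delta^2)}{T}}\;(\hat\tau-\tau)$$

*converges in distribution to the law with density proportional to $\exp(-\theta_\pm|x|/\nu)$.*

*Proof.* By Theorem 6 we may study $s^*$. Let $M_{\rm in}$ and $M_{\rm out}$ be the maxima of $G_s-b_s$ over $|s|\le\delta$ and $|s|>\delta$. In the second range $b_s=(\kappa_\pm|s|+H_\pm\delta^2)/(\nu\sqrt T)$.

If $\rho<\infty$, then $\delta=O((T\log T)^{1/4})$. Apply Lemma 7 with $\epsilon=T^{-1/2}$, taking $a_s=b_s-H\delta^2/(\nu\sqrt T)$ for $|s|>\delta$ and $a_s=\infty$ otherwise. Along any subsequence on which $\omega_\pm$ exist, the limit is $f(x)=\kappa_\pm|x|/\nu+\omega_\pm$, and at least one of $\omega_\pm$ is zero. The outer maximizer therefore has the limit in (i), and

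$$M_{\rm out}=(1-\rho+o_P(1))\sqrt{\log T}.\tag{11}$$

If $\rho=\infty$, Lemma 7 applied to $\kappa_\pm|s|/(\nu\sqrt T)$ shows that $M_{\rm out}\to-\infty$ in probability.

In case (i), Equation (6) gives

$$M_{\rm in}\le\sqrt{2\log(2\delta+1)}+O_P(1)\le(1/\sqrt2+o_P(1))\sqrt{\log T}.$$

By (11) the outer maximum is larger with probability tending to one.

If $\rho>0$, then $H>0$ and $\eta\delta\to\infty$. Apply Lemma 7 with $\epsilon=\eta$, taking $a_s=b_s$ for $|s|\le\delta$ and $a_s=\infty$ otherwise. For fixed $x$ the index $s=\lfloor x/(\eta v)\rfloor$ is $o(\delta)$, so $f(x)=\theta_\pm|x|/\nu$. The required lower bound follows from $a_s\ge H\eta|s|/\nu$. Thus the inner maximizer has the limit in (ii), and

$$M_{\rm in}=(1+o_P(1))\sqrt{\log(T/\delta^2)}.$$

This tends to infinity, and for finite $\rho$ it equals $(1/\sqrt2+o_P(1))\sqrt{\log T}$. In case (ii) it therefore exceeds $M_{\rm out}$ with probability tending to one. ∎

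Both $\omega_\pm$ vanish if $D=0$ or if $\delta$ is fixed. For example, with a fixed window and $\gamma=1/2$, the variable

$$\frac{\mathcal E}{\sigma}\sqrt{\frac{\log T}{2T}}\;(\hat\tau-\tau)$$

has limiting density $\tfrac12e^{-|x|}$.

When $H>0$ the critical constant is $c_*=\{(1-1/\sqrt2)\nu/H\}^{1/2}$. As $\delta/(T\log T)^{1/4}$ crosses $c_*$, the error falls from order $T^{1/2}(\log T)^{-1/2}$ to order $T^{1/4}(\log T)^{-3/4}$. At the critical value itself the proof shows that the inner and outer maximizers retain these orders, so intermediate powers of $T$ do not occur.

### 3.3 Windows of Order $\sqrt T$

When $\lambda>0$, the window pairs contribute as much to the local fluctuations as the mirrored pairs. For $i\in\mathbb Z$ take $X_i\sim F_0$ and $Y_i\sim F_1$. Take also $V_i\sim F_0$ for $i\le0$ and $V_i\sim F_1$ for $i\ge1$. Let these variables be independent of one another and of the $G_s$. Define a two-sided random walk by $S_0=0$ and

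$$
\begin{aligned}
S_i-S_{i-1}={}&\frac{2\{h_1(V_i)-h_1(X_i)+h_0(Y_i)-h_0(V_i)\}}{\lambda^2+m}\\
&-\frac{h_0(V_i)-h_0(X_i)}{\lambda^2/2+\gamma}-\frac{h_1(Y_i)-h_1(V_i)}{\lambda^2/2+1-\gamma}.
\end{aligned}
$$

**Theorem 9.** *Suppose Assumptions 1 and 2 hold with $\lambda>0$.*

*(i) If $|D|\le\mathcal E$, then*

$$\hat\tau-\tau\ \xrightarrow{d}\ \operatorname*{argmax}_{s\in\mathbb Z}\Big\{\lambda S_s+\frac{2\sigma\sqrt m}{\lambda^2+m}\,G_s\Big\}.$$

*(ii) If $\gamma\le1/2$ and $D>2\mathcal E\{1+\lambda^2/(1+\gamma)\}$, then $P(|\hat\tau-\tau|>\epsilon T)\to1$ for some $\epsilon>0$.*

*Proof.* Suppose first that $D\le\mathcal E$. The expression in braces in (3) is then at least $\mathcal E/(\lambda^2+2\gamma)$. In (2), the first fraction is at most $\gamma/(\lambda^2+x)$, and hence at most the second fraction. Therefore

$$\mu_\tau-\mu_{\tau+s}\ge\frac{cs}{\sqrt T}\quad(1\le s\le\delta),\qquad \sup_{x\ge\gamma}M(x)\le\frac{\gamma(1-\gamma)\mathcal E}{1+\lambda^2/2}.\tag{12}$$

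The corresponding bounds hold to the left of $\tau$ when $-D\le\mathcal E$.

*Case (i).* By (1) and (12), $P(|\hat\tau-\tau|\le\delta)\to1$. For $1\le|s|\le\delta$, Lemmas 1 and 4 bound the $L^4$ norm of the centered difference $\widetilde R(\tau+s)-\widetilde R(\tau)$ by $C\sqrt{|s|/T}$. It follows that $P(\hat\tau=\tau+s)\le Cs^{-2}$, so $\hat\tau-\tau$ is tight.

When the split moves from $\tau+i-1$ to $\tau+i$, the observation $Z_{\tau+i-\delta}$ leaves the window, $Z_{\tau+i}$ changes sides, and $Z_{\tau+i+\delta}$ enters. These play the roles of $X_i$, $V_i$ and $Y_i$. By the law of large numbers, the averages of $h(z,\cdot)$ over the left and right halves of the window tend to $h_0(z)$ and $h_1(z)$. Hence the finite-dimensional distributions of $\sqrt T(\Omega_s-\Omega_0)$ converge to those of $\gamma(1-\gamma)\lambda S_s$.

For fixed $s$, Equation (4) gives $\mu_{\tau+s}-\mu_\tau=E(\Omega_s-\Omega_0)+O(1/T)$. On a fixed range of $s$, the families $(\xi_s)$ and $(\Omega_s)$ use disjoint observations. Lemmas 4 and 5 now show that the finite-dimensional limits of $\sqrt T\{\widetilde R(\tau+s)-\widetilde R(\tau)\}$ are those of

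$$\gamma(1-\gamma)\Big\{\lambda S_s+\frac{2\sigma\sqrt m}{\lambda^2+m}(G_s-G_0)\Big\}.$$

By (12) the walk has negative drift in both directions, so the maximum is attained. It is almost surely unique because $\sigma>0$. Together with tightness, this proves (i).

*Case (ii).* Put $v_0=D(1+\gamma)/\{2(\lambda^2+1+\gamma)\}$. By hypothesis $v_0>\mathcal E$. Equation (2) gives $M((1+\gamma)/2)=\gamma(1-\gamma)v_0$ and

$$\frac{M(\gamma)}{\gamma(1-\gamma)}=\frac{\gamma}{\lambda^2+\gamma}\,\mathcal E+\frac{\lambda^2}{\lambda^2+\gamma}\cdot\frac{\gamma D}{\lambda^2+2\gamma}<v_0,$$

since $\gamma D/(\lambda^2+2\gamma)\le v_0$.

The main term of (3) is concave in $u$, so $\mu_t\le\max\{\mu_\tau,M(\gamma)\}+o(1)$ for $\tau\le t\le\tau+\delta$. For $t<\tau$, the reversed form of (12) gives $\mu_t\le\mu_\tau+o(1)$. By continuity of $M$, the means for $|t-\tau|\le\epsilon T$ are thus a fixed amount below $M((1+\gamma)/2)$ when $\epsilon$ is small. Apply (1). ∎

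By (5), part (ii) applies with $\delta=\lfloor\sqrt T\rfloor$ and $\gamma=1/2$ to every Gaussian scale ratio $1<r\le4$. Even the widest window of the original proposal does not restore consistency.

## 4 Anchored Pairs

Both difficulties disappear if the pairs are tied to the ends of the series. Comparing observations with fixed reference samples is a familiar idea in online detection (Li et al., 2019). Let $k=\lfloor\sqrt T\rfloor$, and define

$$l(i)=1+(i\bmod k),\qquad r(i)=T+1-l(T+1-i),\qquad U_i=h(Z_i,Z_{l(i)})-h(Z_i,Z_{r(i)}).$$

No index is paired with itself. Let $\check\tau$ maximize

$$\check R(t)=w_t\Big\{\frac1{T-t}\sum_{i>t}U_i-\frac1t\sum_{i\le t}U_i\Big\},\qquad k\le t\le T-k.$$

The expression in braces is again an incomplete energy statistic, consisting of two between-sample averages minus two within-sample averages. The entire scan uses at most $2T$ distances. By comparison, scanning $\widetilde R$ uses about $T^2/4$ distinct mirrored pairs.

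**Proposition 10.** *For every $F_0$, $F_1$ and $\gamma$ as in Assumption 1, $\check\tau-\tau=O_P(1)$.*

*Proof.* We have $EU_i=h_{00}-h_{01}$ for $i\le\tau$ and $EU_i=h_{01}-h_{11}$ for $i>\tau$. This is an increase of $\mathcal E$, whatever the value of $D$. With $\bar U=T^{-1}\sum_iU_i$,

$$T\check R(t)=\sum_{i\le t}(\bar U-U_i).$$

Hence $T\{\check R(\tau)-\check R(\tau+s)\}$ has mean at least $c|s|$.

In a sum of $j$ consecutive $U_i$, each observation appears $O(1+j/k)$ times. By Lemma 1 the centered sum has $L^8$ norm at most $C(\sqrt j+j/\sqrt k)\le Cj^{3/4}$. Using this with $j=|s|$ and $j=T$, the centered version of $T\{\check R(\tau)-\check R(\tau+s)\}$ has $L^8$ norm at most $C|s|^{3/4}$. Therefore $P(\check\tau=\tau+s)\le Cs^{-2}$ for $s\ne0$, and this bound is summable. ∎

## 5 Conclusion

An incomplete statistic that is unbiased at the true split can still be a poor guide to where that split is. For the pairs used by e-cp3o with $\delta=o(\sqrt T)$, consistency is decided by comparing $|D|$ with $2\mathcal E$. Under Assumption 3 the error is that of maximizing Gaussian white noise with a trend, which produces the Laplace limits and the critical window. Pairs that do not move with the split recover the classical bounded error at linear cost.

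Our results concern the published statistic with a single change of fixed size, and we have not studied their accuracy in finite samples. We have not treated the boundary $|D|=2\mathcal E$, or the limit distribution when $H\le0$ and $\delta/T^{1/4}$ is unbounded. For windows of order $\sqrt T$, the two cases of Theorem 9 do not exhaust all changes.
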